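# Generalization Bounds for Unparticipating Clients: Fast Rates from One Local Example, Minimax Rates and Unbounded Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $m$ clients, drawn from a meta-distribution and holding $n$ examples each, train a classifier from a class of VC dimension $d\le m$. For a client that did not participate, the worst-case excess risk over the best global model is of order $\sqrt{d/m}$, however large $n$ is. We show that one labeled example at that client essentially squares this term. The server sends two models, and the client uses its example to choose between them. For bounded losses and $n\ge2$, the excess risk is then $\mathcal O(\sqrt{d/(mn)}+d\log(e+m/d)/m)$ with high probability, without any Bernstein, convexity or heterogeneity assumption. With $1\le k\le n$ local examples, the minimax expected excess risk of every binary class of VC dimension $d$ is

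$$\sqrt{\frac d{mn}}+\frac d{m\sqrt k},$$

up to constants and a factor $\log(e+m/d)$ on the second term. This factor can be removed for classes of size $2^d$, and it is necessary for some classes when $k$ is bounded. We also obtain a participation gap that is linear in conditional mutual information for every training algorithm with a bounded loss, and rates faster than $m^{-1/2}$ for VC subgraph losses whose envelope has more than two moments.

## 1 Introduction

A federated model is usually trained by a small part of the population that will use it. The two-level framework (Yuan et al., 2022; Hu et al., 2023) describes this by drawing each client's distribution from a meta-distribution. Hu et al. (2023) asked whether the clients left out of training benefit from it. For a VC class, they bounded the excess risk of these clients by

$$\mathcal O\Big(\sqrt{\frac d{mn}}+\sqrt{\frac dm}\Big).$$

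The first term is what the participating clients pay. The second, the participation gap, dominates and does not decrease with $n$. It becomes nearly $1/m$ under a Bernstein condition (Hu et al., 2023) or when the training loss is small (Wang et al., 2025). Both conditions can fail when clients disagree about labels, and in general no single model improves on $\sqrt{d/m}$.

An unparticipating client often has a few labeled examples, although far too few to learn from alone. This suggests a quantitative form of the question of Hu et al.:

**How much data of its own does an unparticipating client need in order to benefit as much as the participating clients?**

The obvious way to use $k\le n$ local examples is to pool them with $k$ examples from each participant. By symmetry, this gives the rate $\sqrt{d/(mk)}$. One might conclude that a single example improves only the constant, and that about $n$ are needed. Both conclusions are false. For $m\ge d$, about $nd/m$ examples are needed, up to logarithmic factors, and a single example suffices in a large enough federation.

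The reason is that the participation gap is large only if plausible models have different risks on typical clients. In that case, a client gains by choosing between two such models, even with one noisy example. The gain is quadratic in the difference of risks, so it can take the place of a Bernstein condition. Our results are as follows. The first three concern losses in $[0,1]$.

- **Every algorithm.** Run any training algorithm on two disjoint halves of the clients, and let the new client choose with one example. The expected participation gap is then linear in the client-level conditional mutual information, whereas the general bound for one model is its square root (Theorem 1).
- **Fast rates in probability.** For VC subgraph classes and $n\ge2$, adding one model to the empirical risk minimizer gives excess risk $\mathcal O(\sqrt{d/(mn)}+d\log(e+m/d)/m)$ for every meta-distribution (Theorem 2).
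- **Minimax rates.** For binary classification, we determine the minimax expected excess risk for all $m,n,k,d$, up to the factor $\log(e+m/d)$. The bounds match up to constants in the worst case over classes of size $2^d$, and in the worst case over VC classes when $k$ is bounded (Theorems 3 and 4). The main tool is a lemma showing that $k$ examples make every bounded loss $\sqrt k/6$-mixable.
- **Unbounded losses.** For VC subgraph classes with a sub-Weibull envelope, one example gives a client term of order $d/m$, up to logarithms. With $p\ge2$ moments it gives $(d/m)^{1-1/p}$ up to logarithms, and this exponent is optimal (Theorem 5).

Section 2 gives the framework and the result for arbitrary algorithms. Sections 3, 4 and 5 treat one example, $k$ examples and unbounded losses. Section 6 discusses related work and Section 7 concludes. The proofs are in the appendices.

## 2 Two-Level Distribution Framework with Local Examples

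Let $P$ be a meta-distribution over distributions on $\mathcal Z$, and draw $D_0,D_1,\dots,D_m$ independently from $P$. Participating client $i\in[m]$ holds an i.i.d. sample $S_i=(Z_i^1,\dots,Z_i^n)$ from $D_i$. The unparticipating client holds an i.i.d. sample $T$ of size $k\ge0$ from $D_0$. For a class $\mathcal H$ and a nonnegative loss $\ell$, write

$$\mathcal L_D(h)=\mathbb E_{Z\sim D}\,\ell(h,Z),\qquad \mathcal L_P(h)=\mathbb E_{D\sim P}\,\mathcal L_D(h),\qquad h^*\in\arg\min_{h\in\mathcal H}\mathcal L_P(h).$$

Let $\mathcal L_S$ denote the average loss on $S=(S_1,\dots,S_m)$, and similarly for other samples. The minimax excess risk for unparticipating clients is

$$\mathcal E(m,n,k)=\inf_{\widehat h}\ \sup_P\ \Big\{\mathbb E\,\mathcal L_{D_0}\big(\widehat h(S,T)\big)-\mathcal L_P(h^*)\Big\},$$

where the learner may be randomized. The comparator $h^*$ is that of Hu et al. (2023), whose setting is $k=0$. Our learners output members of $\mathcal H$, while our lower bounds allow arbitrary predictors.

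**Assumption 1** (VC subgraph class). The class $\mathcal F=\{f_h=\ell(h,\cdot):h\in\mathcal H\}$ has VC subgraph dimension at most $d$, where $d\ge1$.

**Assumption 2** (Bounded loss). The loss takes values in $[0,1]$.

Assumption 1 holds for the zero-one loss of a binary class of VC dimension $d$, and for every loss if $|\mathcal H|\le2^d$. Throughout, $C,c>0$ are universal constants and

$$\Lambda=\log(e+m/d).$$

To avoid questions of measurability, we take $\mathcal H$ countable and break ties by a fixed enumeration. We write minima as if they were attained. Approximate minimizers add only their tolerance to the bounds.

**Definition 1** (One-example selection). Given $h,h'\in\mathcal H$ and one local example $Z$, the client selects $h$ with probability $\frac12\big(1+\ell(h',Z)-\ell(h,Z)\big)$, and selects $h'$ otherwise. We denote by $\mathcal R(h,h')$ the risk under $D_0$ of the selected model, averaged over $D_0$, $Z$ and the selection.

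For the zero-one loss, the client keeps the model that is correct on its example, and tosses a fair coin if there is a tie.

**Lemma 1.** *Let $u(h,h')=\mathbb E_{D\sim P}(\mathcal L_D(h)-\mathcal L_D(h'))^2$. Under Assumption 2,*

$$\mathcal R(h,h')=\tfrac12\big(\mathcal L_P(h)+\mathcal L_P(h')-u(h,h')\big).$$

Now take any training algorithm, such as FedAvg with any number of rounds. Let $m\ge2$ and $m'=\lfloor m/2\rfloor$. Let $W$ be its output on clients $1,\dots,m'$, and $W'$ the output of an independent run on the next $m'$ clients.

For $i\le m'$, pair $D_i$ with an independent draw from $P$, and let a fair bit $B_i$ decide the order of the pair $\widetilde D_i$. The client-level conditional mutual information is $I_i=I(W;B_i\mid\widetilde D_i)$.

**Theorem 1** (Participation gap of an arbitrary algorithm). *Under Assumption 2,*

$$\mathbb E\,\mathcal R(W,W')-\frac1{m'}\sum_{i=1}^{m'}\mathbb E\,\mathcal L_{D_i}(W)\le\frac8{m'}\sum_{i=1}^{m'}I_i.$$

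*If Assumption 1 also holds, the left side is at most $Cd\Lambda/m$.*

**Remark 1.** If $W$ alone is deployed, the corresponding bounds are $\frac1{m'}\sum_i\sqrt{2I_i}$ and $C\sqrt{d/m}$ (Steinke & Zakynthinou, 2020; Wang et al., 2025; Hu et al., 2023). Wang et al. condition on the samples of the two clients, which can only increase the information term. Theorem 1 removes the square roots, with leading constant one on the participating risk and no requirement that this risk be small.

## 3 Fast Learning Rates with One Local Example

For a guarantee in probability, we choose the second model deliberately. Let $n\ge2$. An unbiased estimate of $u(h,h')$ is

$$\widehat u(h,h')=\frac1{m\lfloor n/2\rfloor}\sum_{i=1}^m\sum_{j=1}^{\lfloor n/2\rfloor}(f_h-f_{h'})(Z_i^{2j-1})\,(f_h-f_{h'})(Z_i^{2j}).$$

The server computes and sends

$$\widehat h_1\in\arg\min_{h\in\mathcal H}\mathcal L_S(h),\qquad \widehat h_2\in\arg\min_{h\in\mathcal H}\Big\{\mathcal L_S(h)-\tfrac14\widehat u(h,\widehat h_1)\Big\}.\tag{1}$$

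Both objectives are averages of local objectives, and there is no parameter to tune.

**Theorem 2** (Fast rate for unparticipating clients). *Suppose that Assumptions 1 and 2 hold and $n\ge2$. Let $\delta\in(0,1)$ and $t=\log(e/\delta)$. For every $P$, with probability at least $1-\delta$ over $S$,*

$$\mathcal R(\widehat h_1,\widehat h_2)-\mathcal L_P(h^*)\le C\left(\sqrt{\frac{d+t}{mn}}+\frac{d\Lambda+t}m\right).$$

**Remark 2.** Fix $\delta$. If $m\ge nd\Lambda^2$, the bound is $\mathcal O(\sqrt{d/(mn)})$. An unparticipating client with one example then obtains the rate of centralized learning from $mn$ i.i.d. examples, under arbitrary heterogeneity.

**Remark 3.** The comparator can itself be personalized. Let $\{A_\theta\}$ be a family of rules that adapt to $j$ local examples. Regard $j+1$ examples as one observation, with loss $\ell(A_\theta(z_1,\dots,z_j),z_{j+1})$. If these losses satisfy Assumptions 1 and 2 and $n\ge2(j+1)$, Theorem 2 applies with $\lfloor n/(j+1)\rfloor$ in place of $n$. A new client that uses $j+1$ examples to select a rule and $j$ more to adapt therefore competes with the best $j$-shot rule at the fast rate.

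## 4 Minimax Learning Rates with $k$ Local Examples

For $k\ge1$ and $L\ge1$, define

$$\varepsilon_L(m,n,k)=\min\left\{1,\ \sqrt{\frac d{mn+k}}+\frac L{\sqrt k}\min\Big(\frac dm,\sqrt{\frac dm}\Big)\right\}.$$

### 4.1 Upper bounds

For a probability vector $q$ on $[J]$ and $a\in\mathbb R^J$, the mix loss is

$$\Psi_\eta(q,a)=-\frac1\eta\log\sum_jq(j)e^{-\eta a(j)},\qquad \Psi_0(q,a)=\langle q,a\rangle.$$

A loss is $\eta$-mixable if a learner can always attain this value (Vovk, 1998). The zero-one loss is not mixable for any $\eta>0$. A client that holds a few examples can nevertheless attain the mix loss in expectation.

**Lemma 2** (Mixability from local examples). *Suppose that Assumption 2 holds. Fix $h_1,\dots,h_J$ and a probability vector $q_0$, and let $Z_1,\dots,Z_k$ be i.i.d. from $D$. Put $\ell_i=(\ell(h_j,Z_i))_j$ and*

$$q_i(j)=q_{i-1}(j)\Big(1-\frac{\ell_i(j)-\langle q_{i-1},\ell_i\rangle}{2\sqrt k}\Big).\tag{2}$$

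*Then each $q_i$ is a probability vector and, with $a=(\mathcal L_D(h_j))_j$,*

$$\mathbb E\langle q_k,a\rangle\le\Psi_{\sqrt k/6}(q_0,a).$$

The lemma has no remainder term. The usual PAC-Bayes bound at this temperature has a remainder of order $1/\sqrt k$, which would not decrease with $m$.

**Theorem 3** (Upper bounds). *Under Assumptions 1 and 2, for all $m,n,k\ge1$,*

$$\mathcal E(m,n,k)\le C\varepsilon_\Lambda(m,n,k).$$

*If $|\mathcal H|\le2^d$, then $\mathcal E(m,n,k)\le C\varepsilon_1(m,n,k)$.*

**Remark 4.** In the main regime, $m\ge d$ and $k<n$, the participants learn a prior on a list of candidates and the new client applies (2). For finite classes, the server sends only this prior. For infinite classes and $k\ge2$, the list is built from pooled data that include half of the new client's examples. Theorem 3 makes no claim about communication or running time.

### 4.2 Lower bounds

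**Theorem 4** (Lower bounds). *Consider binary classification with the zero-one loss, and let $d,m,n,k\ge1$.*

*(a) For every class of VC dimension $d$, $\mathcal E(m,n,0)\ge c\min(1,\sqrt{d/m})$. This holds even if the learner is given the input distribution of the new client.*

*(b) For every class of VC dimension $d$, $\mathcal E(m,n,k)\ge c\,\varepsilon_1(m,n,k)$.*

*(c) For each $d$, there is a class of VC dimension $d$ such that $\mathcal E(m,n,k)\ge c\,\varepsilon_L(m,n,k)$ for all $m,n,k$, where $L=\sqrt\Lambda+\Lambda/\sqrt k$.*

**Remark 5.** The worst-case minimax rate over classes of size $2^d$ is therefore $\varepsilon_1$, up to constants, for all values of the parameters. Suppose that $n$ is large and the target excess risk $\epsilon$ is small. Then the number of participating clients required has order

$$\frac d{\epsilon^2}\quad\text{if }k=0,\qquad\qquad\frac d{\epsilon\sqrt k}\quad\text{if }1\le k\le\epsilon^{-2}.$$

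The first labeled example saves a factor $1/\epsilon$, as much as the next $\epsilon^{-2}$ examples together. By (a), unlabeled examples save nothing in the worst case.

**Remark 6.** For bounded $k$, part (c) matches Theorem 3. In particular, the logarithm in Theorem 2 is necessary. For growing $k$, our worst-case bounds for infinite classes differ by a factor of order $\sqrt{\min(k,\Lambda)}$ on the second term. We do not close this gap.

## 5 Learning Rates for Unbounded Losses

We now drop Assumption 2. Suppose that $0\le\ell(h,z)\le F(z)$ for all $h$ and $z$. Moments of the envelope $F$ are taken under the mixture $\int D\,dP(D)$. Given $b>0$, run (1) and the selection rule with the loss $\min(\ell,b)/b$. Let $\mathcal R_b$ be the resulting risk, measured with the original loss.

**Theorem 5** (Unbounded losses). *Suppose that Assumption 1 holds, $m,n\ge2$ and $\|F\|_2<\infty$. Let $t=\log(e/\delta)$ and $\kappa=(d\Lambda+t)/m$. With probability at least $1-\delta$,*

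$$\mathcal R_b-\mathcal L_P(h^*)\le C\|F\|_2\sqrt{\frac{d+t}{mn}}+Cb\kappa+\mathbb E(F-b)_+.$$

*(a) If $\mathbb P(F>x)\le2\exp(-(x/K)^\alpha)$ for all $x\ge0$, take $b=K(2\log m)^{1/\alpha}$. The last two terms sum to at most $C_\alpha K\kappa\log^{1/\alpha}m$, where $C_\alpha$ depends only on $\alpha$.*

*(b) If $\|F\|_p\le K$ for some $p\ge2$, take $b=K\kappa^{-1/p}$. The last two terms sum to at most $CK\kappa^{1-1/p}$.*

*(c) Let $d\le m$ and $p\ge2$. There is a loss class satisfying Assumption 1 on which, for every $n$, every learner with $k=1$ has expected excess risk at least $c(d/m)^{1-1/p}$ for some $P$ with $\|F\|_p\le1$.*

**Remark 7.** For sub-Weibull quadratic losses, Hu et al. (2023) obtain at best $m^{-1/2+\iota}$, with $\iota>0$, under convexity and small-ball conditions. Our assumptions are different: we need a VC subgraph class, an envelope and one local example. Under them, any moment above the second gives a client term smaller than $m^{-1/2}$.

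## 6 Related Work

**Table 1: Bounds for unparticipating clients.** Constants and logarithms are omitted, and the last column says whether the bound holds in probability or in expectation.

| Reference | Loss | Condition | $k$ | Bound | Type |
|---|---|---|---|---|---|
| Hu et al. (2023) | Bounded | VC | 0 | $\sqrt{d/m}$ | Prob. |
| Hu et al. (2023) | Bounded | Entropy, Bernstein | 0 | $1/m$, for fixed $d$ | Prob. |
| Wang et al. (2025) | Bounded | None | 0 | Gap: mean of $\sqrt{I_i}$ | Exp. |
| Theorem 1 | Bounded | None | 1 | Gap: mean of $I_i$ | Exp. |
| Theorem 2 | Bounded | VC | 1 | $\sqrt{d/(mn)}+d/m$ | Prob. |
| Theorems 3, 4 | Zero-one | VC, $m\ge d$ | $1$ to $n$ | $\sqrt{d/(mn)}+d/(m\sqrt k)$ | Exp. |
| Theorem 5 | Envelope in $L_p$ | VC | 1 | $\sqrt{d/(mn)}+(d/m)^{1-1/p}$ | Prob. |

**Generalization to unseen clients and tasks.** The closest statistical results are compared in Table 1. Wang et al. (2025) also give fast bounds, which either multiply the training loss by a constant above one or need a structured loss. Dwork et al. (2025) study the number of domains needed by a single predictor without adaptation.

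In meta-learning (Baxter, 2000), Riou et al. (2023) show that learning a Gibbs prior costs $\mathcal O(1/m)$ without a within-task Bernstein condition. Their bound has a factor of at least two on the distance from the comparator to the task-wise optimum, so it does not give convergence to $\mathcal L_P(h^*)$ under general heterogeneity. Letting clients choose among several models is also the basis of clustered federated learning (Mansour et al., 2020; Ghosh et al., 2020). We assume no cluster structure.

**Fast rates from a second choice.** Bhaskara et al. (2023) obtain constant online regret when an oracle reveals the better of two actions before each round. Di Gregorio et al. (2026) allow the answer to be flipped with a fixed probability, and explain the gain as a cancellation of the variance term of exponential weights. Lemma 1 is a statistical counterpart of that idea. For a finite class with $k=1$ and exactly known participating risks, their argument adapts to give the rate $\log|\mathcal H|/m$ in expectation. These papers do not treat VC classes, sampling within clients, or several examples per client.

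Bousquet & Zhivotovskiy (2021) obtain agnostic fast rates by abstaining where two classifiers disagree. A one-example rule with a squared-distance advantage appears in Bleakley & Ramdas (2026), for a different problem.

**Techniques.** Procedure (1) follows the pattern of the star algorithm (Audibert, 2007) and of Bousquet & Zhivotovskiy (2021), and its analysis uses offset symmetrization (Liang et al., 2015). Update (2) is a centered form of Prod (Cesa-Bianchi et al., 2007). We have not found the guarantee of Lemma 2 in the literature. Theorem 3 combines that lemma with progressive mixtures (Yang, 2000) and aggregation of leaders (Rakhlin et al., 2017). Sparse classes of the kind used in Theorem 4(c) also force a logarithm under bounded noise (Massart & Nédélec, 2006).

## 7 Conclusion

For VC classes with bounded losses, the slow participation gap disappears once the new client has one labeled example, and further examples reduce what remains at the rate $1/\sqrt k$. Two questions are left open: the exact logarithmic factor for infinite classes when $k$ grows, and the optimal dependence on the confidence level for general $k$.

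## Appendix A: Auxiliary Results

Say that a class $\mathcal G$ has *entropy $v\ge1$ with envelope $G$* if $|g|\le G\le1$ for all $g\in\mathcal G$ and

$$\log\mathcal N\big(\epsilon\|G\|_{L_2(Q)},\mathcal G,L_2(Q)\big)\le v\log(e/\epsilon)$$

for all probability measures $Q$ and all $\epsilon\in(0,1]$. If no envelope is named, $G=1$.

Under Assumptions 1 and 2, $\mathcal F$ has entropy $Cd$ with every envelope $F\le1$ (van der Vaart & Wellner, 1996, Theorem 2.6.7). The following classes then have entropy $Cd$ as well.

- The differences $f_h-f_{h'}$.
- The functions $D\mapsto\mathcal L_D(h)$ and their differences. By Jensen's inequality, their distances in $L_2(Q)$ are at most the corresponding distances in $L_2(\int D\,dQ)$.
- The products $(z,z')\mapsto(f_h-f_{h'})(z)\,(f_h-f_{h'})(z')$, with envelope $\sqrt{(F(z)^2+F(z')^2)/2}$. To see this, cover $\mathcal F$ under the average of the two marginals of $Q$, and use $|xy-x'y'|\le|x-x'|+|y-y'|$ on $[-1,1]$.

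We use two standard facts (Boucheron et al., 2013, Chapters 6 and 13). Let $\sigma$ be a vector of independent signs, let $B$ lie in the centered Euclidean ball of radius $R$, and put $X=\sup_{b\in B}\langle\sigma,b\rangle$. Then, for $\theta\ge0$,

$$\log\mathbb Ee^{\theta X}\le\theta\,\mathbb EX+C\theta^2R^2,\qquad \mathbb EX\le C\int_0^R\sqrt{\log\mathcal N(x,B,\|\cdot\|_2)}\,dx.\tag{3}$$

The next lemma is of a standard type. We prove it because we need it for variables that are not identically distributed.

**Lemma 3.** *Let $\xi_1,\dots,\xi_N$ be independent, and write $\mathsf P_Ng=\frac1N\sum_ig(\xi_i)$ and $\mathsf Pg=\frac1N\sum_i\mathbb Eg(\xi_i)$. Fix $\lambda,t>0$. Each of the following holds for all $g\in\mathcal G$ simultaneously, with probability at least $1-2e^{-t}$.*

*(a) If $\mathcal G$ has entropy $v$, then*
$$|\mathsf Pg-\mathsf P_Ng|\le\lambda(\mathsf P+\mathsf P_N)g^2+C\,\frac{v\log(e+\lambda^2N/v)+t}{\lambda N}.$$

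*(b) If $\mathcal G$ has entropy $v$ with envelope $G$, then*
$$|\mathsf Pg-\mathsf P_Ng|\le\lambda(\mathsf P+\mathsf P_N)G^2+C\,\frac{v+t}{\lambda N}.$$

*(c) If $\mathcal G$ has entropy $v$, then each of $\mathsf Pg^2$ and $\mathsf P_Ng^2$ is at most twice the other plus $C(v\log(e+N/v)+t)/N$.*

*Proof.* Let $(\xi_i')$ be an independent copy of $(\xi_i)$. Put

$$\|g\|^2=\sum_i\big(g(\xi_i)^2+g(\xi_i')^2\big),\qquad X(g)=\sum_i\sigma_i\big(g(\xi_i')-g(\xi_i)\big).$$

For (a), let $Y=N\sup_g\{\mathsf Pg-\mathsf P_Ng-\lambda(\mathsf P+\mathsf P_N)g^2\}$. By Jensen's inequality and symmetrization,

$$\mathbb Ee^{\theta Y}\le\mathbb E\exp\Big(\theta\sup_g\{X(g)-\lambda\|g\|^2\}\Big).$$

Fix the $2N$ points. Put $\epsilon^2=\min(1,v/(\lambda^2N))$ and $R=\epsilon\sqrt{2N}$, so that $\lambda^2R^2\le2v$. Take an $R$-net for $\|\cdot\|$ of size at most $(e/\epsilon)^v$, and let $\pi g$ be a nearest net point to $g$. Since $\|g\|^2\ge\frac12\|\pi g\|^2-R^2$,

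$$X(g)-\lambda\|g\|^2\le\lambda R^2+\Big[X(\pi g)-\tfrac\lambda2\|\pi g\|^2\Big]+X(g-\pi g).$$

Take $\theta=\lambda/4$. For each net point $g_0$, we have $\mathbb E_\sigma e^{2\theta X(g_0)}\le e^{4\theta^2\|g_0\|^2}=e^{\theta\lambda\|g_0\|^2}$. For the residuals, (3) gives

$$\log\mathbb E_\sigma e^{2\theta\sup_gX(g-\pi g)}\le C\lambda R\sqrt{v\log(e/\epsilon)}+C\lambda^2R^2.$$

The Cauchy–Schwarz inequality and a sum over the net now give $\log\mathbb Ee^{\lambda Y/4}\le Cv\log(e/\epsilon)$. Markov's inequality, applied for $\mathcal G$ and $-\mathcal G$, proves (a).

For (b), symmetrize in the same way. By (3),

$$\log\mathbb E_\sigma e^{\theta(\sup_gX(g)-\lambda\|G\|^2)}\le C\theta\sqrt v\,\|G\|+(C\theta^2-\theta\lambda)\|G\|^2.$$

This is at most $Cv$ when $\theta=c\lambda$, and Markov's inequality applies again.

For (c), apply (a) with $\lambda=1/3$ to the class $\{g^2\}$, which has entropy $Cv$, and use $g^4\le g^2$. ∎

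Integrating over $t$ gives versions in expectation, which remain valid for a data-dependent $g$. In particular, (b) with $G=1$ and $\lambda=\sqrt{v/N}$ gives

$$\mathbb E\sup_g|\mathsf Pg-\mathsf P_Ng|\le C\sqrt{v/N}.\tag{4}$$

## Appendix B: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Fix $D$ and put $\Delta=\mathcal L_D(h)-\mathcal L_D(h')$. Averaged over $Z$, the model $h$ is selected with probability $(1-\Delta)/2$. The resulting risk is

$$\mathcal L_D(h')+\tfrac12\Delta(1-\Delta)=\tfrac12\big(\mathcal L_D(h)+\mathcal L_D(h')-\Delta^2\big).$$

Now average over $D$. ∎

*Proof of Theorem 1.* Put $g_h(D)=\mathcal L_D(h)-\mathbb E_{W'}\mathcal L_D(W')$, so that $|g_h|\le1$. Let $V=\mathbb E\,g_W(D_0)^2$. Since $W$ and $W'$ are i.i.d., $\mathbb E\,u(W,W')=2V$. By Lemma 1, the quantity to be bounded equals

$$\frac1{m'}\sum_{i=1}^{m'}\mathbb E\big[g_W(D_0)-g_W(D_i)\big]-V.\tag{5}$$

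Fix $i$. Let $\mu$ and $\nu$ be the densities of $(W,D_i)$ and $(W,D_0)$ with respect to a common measure, and put $r=\sqrt\nu-\sqrt\mu$. Then $\nu-\mu=2r\sqrt\nu-r^2$, so

$$\mathbb E\big[g_W(D_0)-g_W(D_i)\big]=\int g\,(2r\sqrt\nu-r^2)\le\int g^2\nu+2\int r^2=V+2\int r^2.$$

The pair formed by $W$ and the first entry of $\widetilde D_i$ has law $\mu$ or $\nu$ according to the value of $B_i$. Also, $\widetilde D_i$ is independent of $B_i$, so $I_i=I(W,\widetilde D_i;B_i)$. By data processing, and then Pinsker's inequality for the posterior of $B_i$,

$$I_i\ge\int\frac{\mu+\nu}2\cdot\frac12\Big(\frac{\mu-\nu}{\mu+\nu}\Big)^2\ge\frac14\int r^2.$$

Substituting in (5) proves the first claim.

For the second claim, apply Lemma 3(a) with $\lambda=1/3$, and Lemma 3(c), to the class $\{g_h\}$ and the variables $D_1,\dots,D_{m'}$. The average in (5) is

$$\mathbb E[\mathsf Pg_W-\mathsf P_Ng_W]\le\tfrac13\mathbb E(\mathsf P+\mathsf P_N)g_W^2+\frac{Cd\Lambda}m\le V+\frac{Cd\Lambda}m.\qquad∎$$

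## Appendix C: Proof of Theorem 2

We prove a stronger statement, which Theorem 5 will use. Let $F\le1$ be an envelope of $\mathcal F$ with $\phi=\|F\|_2>0$, and let $h^*$ be any fixed element of $\mathcal H$. We show that, with probability at least $1-\delta$,

$$\mathcal R(\widehat h_1,\widehat h_2)-\mathcal L_P(h^*)\le C\gamma,\qquad\text{where }\gamma=\phi\sqrt{\frac{d+t}{mn}}+\frac{d\Lambda+t}m.\tag{6}$$

The events below have total failure probability at most $Ce^{-t}$. Increasing $t$ by a constant makes this at most $\delta$. Write

$$\overline{\mathcal L}(h)=\frac1m\sum_{i=1}^m\mathcal L_{D_i}(h),\qquad\overline u(h,h')=\frac1m\sum_{i=1}^m\big(\mathcal L_{D_i}(h)-\mathcal L_{D_i}(h')\big)^2.$$

**Step One: sampling within clients.** Given $D_1,\dots,D_m$, the quantities $\mathcal L_S$ and $\widehat u$ are averages of at least $mn/3$ independent terms, with means $\overline{\mathcal L}$ and $\overline u$. Apply Lemma 3(b) to both, using the envelopes of Appendix A and

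$$\lambda=\min\Big(1,\ \phi^{-1}\sqrt{(d+t)/(mn)}\Big).$$

In each case, $\mathsf PG^2$ and $\mathsf P_NG^2$ are, unconditionally, averages over clients of i.i.d. variables in $[0,1]$ with mean $\phi^2$. By Chernoff's bound, each is at most $2\phi^2+t/m$ with probability at least $1-e^{-t}$. Therefore

$$\sup_h|\mathcal L_S(h)-\overline{\mathcal L}(h)|\le C\gamma,\qquad\sup_{h,h'}|\widehat u(h,h')-\overline u(h,h')|\le C\gamma.$$

**Step Two: sampling of clients.** Apply Lemma 3(c) to the functions $D\mapsto\mathcal L_D(h)-\mathcal L_D(h')$. It gives $\frac12u-C\gamma\le\overline u\le2u+C\gamma$ for all pairs. By Step One,

$$\tfrac12u-C\gamma\le\widehat u\le2u+C\gamma.\tag{7}$$

Apply Lemma 3(a) to the same functions with $\lambda=1/72$. Using the bound on $\overline u$ and Step One, we obtain for all $h$

$$\mathcal L_P(h)-\mathcal L_P(h^*)\le\mathcal L_S(h)-\mathcal L_S(h^*)+\tfrac1{24}u(h,h^*)+C\gamma.\tag{8}$$

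**Step Three: cancellation.** Put $u_{12}=u(\widehat h_1,\widehat h_2)$ and $u_j=u(\widehat h_j,h^*)$. By (1), $\mathcal L_S(\widehat h_1)\le\mathcal L_S(h^*)$. By (1) and (7),

$$\mathcal L_S(\widehat h_2)-\mathcal L_S(h^*)\le\tfrac14\widehat u(\widehat h_2,\widehat h_1)-\tfrac14\widehat u(h^*,\widehat h_1)\le\tfrac12u_{12}-\tfrac18u_1+C\gamma.$$

Lemma 1 and (8) then give

$$2\big(\mathcal R(\widehat h_1,\widehat h_2)-\mathcal L_P(h^*)\big)\le-\tfrac12u_{12}-\tfrac18u_1+\tfrac1{24}(u_1+u_2)+C\gamma.$$

Since $\sqrt u$ is a pseudometric, $u_2\le2u_{12}+2u_1$. The right side is thus at most $C\gamma$. This proves (6), and $F=1$ gives the theorem. ∎

## Appendix D: Proofs of the Upper Bounds with $k$ Examples

### D.1 Proof of Lemma 2

Put $\lambda=1/(2\sqrt k)$. The factors in (2) are positive and have mean one under $q_{i-1}$, so $q_i$ is a probability vector. We omit the argument $a$ from $\Psi$.

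Let $q^+$ be the update of a fixed $q$ by one example. We claim that

$$\mathbb E\,\Psi_\beta(q^+)\le\Psi_{\beta+\lambda/3}(q)\qquad\text{for }0\le\beta\le\sqrt k/6.\tag{9}$$

Applying (9) $k$ times gives $\mathbb E\Psi_0(q_k)\le\Psi_{k\lambda/3}(q_0)$, which is the lemma.

Let $q^\beta(j)\propto q(j)e^{-\beta a(j)}$, let $v(\beta)$ be the variance of $a$ under $q^\beta$, and put $\Gamma(\beta)=\int_0^1v(\beta y)\,dy$. Since the derivative of $\langle q^\beta,a\rangle$ is $-v(\beta)$,

$$\langle q-q^\beta,a\rangle=\beta\,\Gamma(\beta),\qquad\mathrm{KL}(q^\beta\|q)+\mathrm{KL}(q\|q^\beta)=\beta^2\,\Gamma(\beta).\tag{10}$$

**Step One: the gain from an example.** Let $\beta>0$, let $\ell$ be the loss vector of the example, and put $X=\langle q-q^\beta,\ell\rangle$. Substituting (2) in the definition of $\Psi$ gives

$$\Psi_\beta(q^+)=\Psi_\beta(q)-\frac1\beta\log(1+\lambda X).$$

By (10), $\mathbb EX=\beta\Gamma(\beta)$. Moreover, $|X|$ is at most the total variation distance between $q$ and $q^\beta$. Pinsker's inequality in both directions and (10) give $X^2\le\beta^2\Gamma(\beta)/4$.

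We have $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, and $\lambda\beta\le1/12$. Hence

$$\mathbb E\,\Psi_\beta(q^+)\le\Psi_\beta(q)-\lambda\Gamma(\beta)+\tfrac14\lambda^2\beta\,\Gamma(\beta)\le\Psi_\beta(q)-\tfrac\lambda2\Gamma(\beta).$$

The same bound holds for $\beta=0$, because $\mathbb E\langle q^+,a\rangle=\langle q,a\rangle-\lambda v(0)$.

**Step Two: the cost of raising $\beta$.** The derivative $v'$ is minus the third central moment of a variable in $[0,1]$, so $|v'|\le v$. It follows that $\Gamma(x)\le e^{x-\beta}\Gamma(\beta)$ for $x\ge\beta$. Differentiation and (10) give

$$-\frac{d}{dx}\Psi_x(q)=\frac{\mathrm{KL}(q^x\|q)}{x^2}\le\Gamma(x).$$

Therefore

$$\Psi_\beta(q)-\Psi_{\beta+\lambda/3}(q)\le(e^{\lambda/3}-1)\Gamma(\beta)\le\tfrac\lambda2\Gamma(\beta).$$

The two steps together prove (9). ∎

### D.2 Proof of Theorem 3

In this proof the new client has index $m+1$. The excess risk is trivially at most one.

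**Step One: the easy regimes.** By (4), empirical risk minimization on $T$ has excess risk at most $C\sqrt{d/k}$.

Alternatively, pool $\min(n,k)$ examples from each of the $m+1$ clients and minimize the empirical risk. The output is symmetric in the clients, so its expected risk on client $m+1$ equals its expected average risk on all of them. Applying (4) conditionally on the $D_i$ bounds its excess risk by $C\sqrt{d/(m\min(n,k))}$.

These two bounds prove the theorem if $k\ge n$ or $m\le d$. Assume from now on that $k<n$ and $m>d$. It suffices to prove the bound

$$C\Big(\sqrt{\frac d{mn}}+\frac{dL}{m\sqrt k}\Big),\tag{11}$$

where $L=1$ in the finite case $|\mathcal H|\le2^d$ and $L=\Lambda$ in the general case. In the general case with $k=1$, (11) follows by integrating Theorem 2, so there we assume $k\ge2$.

Put $s=0$ in the finite case and $s=\lfloor k/2\rfloor$ in the general case. For $i\le m+1$, let $S_i'$ be the first $s$ examples of client $i$. For $i\le m$, let $S_i''$ be the remaining $n-s\ge n/2$ examples.

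**Step Two: the candidates.** We construct a list $h_1,\dots,h_J$ that depends only on the empirical measure $\widehat Q$ of the pooled samples $S_1',\dots,S_{m+1}'$. With $\overline{\mathcal L}=\frac1{m+1}\sum_{i\le m+1}\mathcal L_{D_i}$, it will satisfy

$$\log J\le CdL,\qquad\mathbb E\min_j\overline{\mathcal L}(h_j)\le\mathcal L_P(h^*)+\frac{CdL}{m\sqrt k}.\tag{12}$$

In the finite case, list all of $\mathcal H$.

In the general case, use a fixed rule to partition $\mathcal F$ into at most $e^{Cd\Lambda}$ cells of squared $L_2(\widehat Q)$-diameter at most $d/m$. Let $h_j$ minimize $\widehat Qf_h$ in cell $j$. Repeat entries if necessary, so that $J$ is deterministic.

Condition on the $D_i$, and use the notation of Lemma 3 for the $N=(m+1)s$ pooled examples. Let $j$ be the cell of $h^*$ and put $g=f_{h_j}-f_{h^*}$. Then $\mathsf P_Ng\le0$ and $\mathsf P_Ng^2\le d/m$. Since $N\ge m$, Lemma 3(c) gives $\mathbb E\,\mathsf Pg^2\le Cd\Lambda/m$.

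Now apply Lemma 3(a) with $\lambda=s^{-1/2}$, for which $\lambda^2N=m+1$:

$$\mathbb E\,\mathsf Pg\le\lambda\frac{Cd\Lambda}m+\frac{Cd\Lambda}{\lambda N}\le\frac{Cd\Lambda}{m\sqrt s}.$$

Here $\mathsf Pg=\overline{\mathcal L}(h_j)-\overline{\mathcal L}(h^*)$. Since $\mathbb E\overline{\mathcal L}(h^*)=\mathcal L_P(h^*)$ and $s\ge k/3$, (12) follows.

**Step Three: the learner.** Let $\eta=\sqrt{k-s}/6$, and define

$$a_i=(\mathcal L_{D_i}(h_j))_j,\qquad\widehat a_i=(\mathcal L_{S_i''}(h_j))_j,\qquad\rho_\tau(j)\propto\exp\Big(-\eta\sum_{i\le\tau}\widehat a_i(j)\Big).$$

The new client starts from the prior $\frac1{m+1}\sum_{\tau=0}^m\rho_\tau$. It runs the update of Lemma 2 on its $k-s$ unused examples, with $k-s$ in place of $k$. It then draws $\widehat h$ from the resulting distribution.

For the analysis only, give client $m+1$ a further sample $S_{m+1}''$ of size $n-s$, which defines $\widehat a_{m+1}$ and $\rho_{m+1}$. The triples $(D_i,S_i',S_i'')$, $i\le m+1$, are i.i.d., and permuting them leaves the candidate list unchanged.

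By Lemma 2 and the convexity of $\Psi_\eta$ in its first argument,

$$(m+1)\,\mathbb E\mathcal L_{D_{m+1}}(\widehat h)\le\sum_{\tau=1}^{m+1}\mathbb E\Psi_\eta(\rho_{\tau-1},a_{m+1})=\sum_{\tau=1}^{m+1}\mathbb E\Psi_\eta(\rho_{\tau-1},a_\tau).\tag{13}$$

The equality follows by exchanging clients $\tau$ and $m+1$, which does not change $\rho_{\tau-1}$.

**Step Four: from true to empirical risks.** The Gibbs variational formula states that $\Psi_\eta(q,a)=\min_\rho\{\langle\rho,a\rangle+\mathrm{KL}(\rho\|q)/\eta\}$. For $(q,a)=(\rho_{\tau-1},\widehat a_\tau)$, the minimizer is $\rho_\tau$. Hence

$$\Psi_\eta(\rho_{\tau-1},a_\tau)\le\Psi_\eta(\rho_{\tau-1},\widehat a_\tau)+\langle\rho_\tau,a_\tau-\widehat a_\tau\rangle.$$

The first terms on the right telescope:

$$\sum_\tau\Psi_\eta(\rho_{\tau-1},\widehat a_\tau)=\Psi_\eta\Big(\rho_0,\sum_\tau\widehat a_\tau\Big)\le\min_j\sum_\tau\widehat a_\tau(j)+\frac{\log J}\eta.$$

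Given all the $D_i$ and $S_i'$, the mean of $\widehat a_\tau$ is $a_\tau$. So the expectation of this minimum is at most $(m+1)\,\mathbb E\min_j\overline{\mathcal L}(h_j)$.

For the second terms, note that $\rho_\tau$ is symmetric in clients $1,\dots,\tau$. Using this and (4),

$$\mathbb E\langle\rho_\tau,a_\tau-\widehat a_\tau\rangle=\mathbb E\Big\langle\rho_\tau,\frac1\tau\sum_{i\le\tau}(a_i-\widehat a_i)\Big\rangle\le\mathbb E\sup_{h\in\mathcal H}\frac1\tau\sum_{i\le\tau}\big(\mathcal L_{D_i}(h)-\mathcal L_{S_i''}(h)\big)\le C\sqrt{\frac d{\tau n}}.$$

Substitute these bounds in (13) and divide by $m+1$:

$$\mathbb E\mathcal L_{D_{m+1}}(\widehat h)\le\mathbb E\min_j\overline{\mathcal L}(h_j)+\frac{\log J}{\eta(m+1)}+C\sqrt{\frac d{mn}}.$$

Together with (12) and $\eta\ge c\sqrt k$, this gives (11). ∎

## Appendix E: Proof of Theorem 4

Labels take values in $\{\pm1\}$. We start with the usual Assouad bound.

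**Lemma 4.** *Fix $N\ge1$ and $w$ distinct inputs. Let $\theta$ be uniform on $\{\pm1\}^w$ and put $\gamma=\frac14\min(1,\sqrt{w/N})$. Under $D_\theta$, let the input be uniform, and let the label at input $j$ have mean $\gamma\theta_j$. Every classifier computed from $N$ examples of $D_\theta$ has expected risk at least $\gamma/4$ above the Bayes risk.*

*Proof.* Flipping one coordinate of $\theta$ changes the law of the sample by at most $4N\gamma^2/w\le1/4$ in KL divergence, hence by at most $1/2$ in total variation. Each sign is therefore predicted wrongly with probability at least $1/4$. Each wrong sign costs $\gamma/w$. ∎

### E.1 Parts (a) and (b)

Fix $d$ shattered inputs.

For (a), let $P$ be the law of the point mass at $Z$, where $Z\sim D_\theta$. The participating data amount to $m$ examples from $D_\theta$. The input distribution of the new client reveals only the input at which the prediction is made. Lemma 4 with $w=d$ and $N=m$ proves (a).

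For (b), first let all clients have the distribution $D_\theta$. Lemma 4 with $N=mn+k$ gives the lower bound $c\min(1,\sqrt{d/(mn+k)})$.

Next, put $B=\min(d,2m)$ and take $B$ disjoint blocks of $w=\lfloor d/B\rfloor$ shattered inputs. Give each block the distribution of Lemma 4 with $N=k$, using independent signs for different blocks. A client has the distribution of any given block with probability $1/(2m)$. With the remaining probability it is *null*, meaning that its labels are fair coins. Reveal each client's type to the learner.

One member of $\mathcal H$ is Bayes optimal for all clients at once, so no client contributes negative excess risk. With probability

$$\frac B{2m}\Big(1-\frac1{2m}\Big)^m\ge\frac B{4m},$$

the new client belongs to a block that no participant has. In that event, only its own $k$ examples carry information about the signs in the block. By Lemma 4,

$$\mathcal E(m,n,k)\ge\frac B{64m}\min\big(1,\sqrt{w/k}\big).\tag{14}$$

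If $d\le2m$, this equals $d/(64m\sqrt k)$. Otherwise $w\ge d/(4m)$, and it is at least $c\min(1,\sqrt{d/(mk)})$. Taking the better of the two constructions proves (b).

### E.2 Part (c)

Let the input space be $[d]\times\mathbb N$. For $\theta\in\mathbb N^d$, call the inputs $(a,\theta_a)$ *special*, and let $h_\theta$ be $+1$ exactly at these inputs. The class $\{h_\theta\}$ has VC dimension $d$.

Put $r=m/d$. If $r$ is at most a universal constant, then (c) follows from (b). We therefore assume that $r$ is large.

**Step One: the construction.** Draw $\theta$ uniformly from $[M]^d$. A client consists of an input $x$, uniform on $[d]\times[M]$, and a sign $\zeta$. If $x$ is special, $\zeta=+1$. Otherwise $\zeta=+1$ with probability $\omega$. All of the client's examples have input $x$, and their labels have mean $\gamma\zeta$. We use two choices of parameters:

$$\text{(A)}\qquad\omega=\tfrac14,\quad M=\lceil20r/\log r\rceil,\quad\gamma=\frac1{4k};$$

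$$\text{(B)}\qquad\omega=0,\quad M=\lceil5r\rceil,\quad\gamma=\frac15\sqrt{\frac{\log r}k},\quad\text{used only if }k\ge\log r.$$

We show that, in both cases, the expected excess risk over $h_\theta$ is at least $\gamma/(4M)$. This has order $\Lambda/(rk)$ in case (A) and $\sqrt{\Lambda/k}/r$ in case (B). The first dominates when $k<\log r$, so (c) follows.

We may reveal $(x_i,\zeta_i)$ for every participant, since the learner can simulate the samples from these pairs. Let $S$ now denote this list. Let $x$ be the input of the new client, and put $\pi=\mathbb P(x\text{ is special}\mid S,x)$.

**Step Two: the special input is hidden.** Condition on $\theta$ and on a special $x$. Let $\nu=r/M$. Let $N_x$ be the number of participants with input $x$. Let $U$ be the number of other inputs in $[d]\times[M]$ that have the same first coordinate as $x$ and belong to no participant. Then

$$\mathbb EN_x=\nu,\qquad\mathbb EU=(M-1)\Big(1-\frac1{dM}\Big)^m\ge\frac M2e^{-2\nu}.$$

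The indicators counted by $U$ have nonpositive covariances, so $\operatorname{Var}U\le\mathbb EU$. Also $\mathbb EU\ge16$ for large $r$. By the inequalities of Markov and Chebyshev, with probability at least $1/2$,

$$N_x\le4\nu\qquad\text{and}\qquad U\ge\frac M4e^{-2\nu}.$$

Moving the special input from $x$ to one of these $U$ inputs multiplies the likelihood of $S$ by $\omega^{N_x}$, where $0^0=1$. Thus $(1-\pi)/\pi\ge U\omega^{N_x}$.

In case (A), $\nu\le(\log r)/20$, so on the above event $U\omega^{N_x}\ge\frac M4e^{-8\nu}\ge5r^{0.6}/\log r\ge\sqrt r$. In case (B), $4\nu<1$ forces $N_x=0$, and $U\ge\sqrt r$.

Let $E$ be the event $\{1-\pi\ge\sqrt r\,\pi\}$. Since $x$ is special with probability $1/M$, in both cases

$$\mathbb E[\pi\mathbf 1_E]=\mathbb P(x\text{ is special},\,E)\ge\frac1{2M}.\tag{15}$$

**Step Three: the local examples do not reveal it.** Let $Q_\pm$ be the law of $k$ independent labels with mean $\pm\gamma$, and put $\widetilde Q=(1-\omega)Q_--\omega Q_+$. In case (A),

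$$\frac{Q_+}{Q_-}\le\Big(\frac{1+\gamma}{1-\gamma}\Big)^k\le e^{2/3}\le2.$$

So $\widetilde Q\ge Q_-/4$ in both cases.

Given $(S,x)$, let $\varphi(y)$ be the probability that the learner predicts $+1$ after seeing the local labels $y$. Its conditional excess risk over $h_\theta$ is

$$\gamma\sum_y\Big[\pi Q_+(y)(1-\varphi(y))+(1-\pi)\widetilde Q(y)\varphi(y)\Big]\ge\gamma\sum_y\min\Big\{\pi Q_+(y),\ \frac{1-\pi}4Q_-(y)\Big\}.$$

This is always nonnegative. On $E$, it is at least $\gamma\pi\,Q_+\{Q_+/Q_-\le\sqrt r/4\}$.

In case (A), the last probability is one for $r\ge64$. In case (B),

$$\mathbb E_{Q_+}\frac{Q_+}{Q_-}=\Big(1+\frac{4\gamma^2}{1-\gamma^2}\Big)^k\le e^{6k\gamma^2}\le r^{1/4},$$

so by Markov's inequality the probability is at least $1/2$ for large $r$. By (15), the expected excess risk is at least $\frac\gamma2\mathbb E[\pi\mathbf 1_E]\ge\gamma/(4M)$. ∎

## Appendix F: Proof of Theorem 5

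We may assume that $\|F\|_2>0$. Truncation at $b$ intersects every subgraph with the same set, so the losses $\min(\ell,b)/b$ still satisfy Assumption 1. Their envelope $\min(F,b)/b$ has norm at most $\|F\|_2/b$.

Apply (6) to these losses, with the comparator $h^*$ of the original loss, and multiply by $b$. For every $h$,

$$\min(f_h,b)\le f_h\le\min(f_h,b)+(F-b)_+.$$

Use the left inequality for $h^*$ and the right one for the selected model. This gives the main bound.

For (a), the choice of $b$ gives $\mathbb P(F>b)\le2/m^2$. Hence $\mathbb E(F-b)_+\le\|F\|_2\sqrt{\mathbb P(F>b)}\le C_\alpha K/m$.

For (b), $\mathbb E(F-b)_+\le K^pb^{1-p}=K\kappa^{1-1/p}$.

For (c), take examples $z=(x,y,w)$ with a weight $w\ge0$, and the loss $\ell(h,z)=w\mathbf 1\{h(x)\ne y\}$ for a binary class of VC dimension $d$. Assumption 1 holds, and $F(z)=w$ is an envelope. Use the construction behind (14), where now $B=d$. Give weight zero to null clients and weight $(2m/d)^{1/p}$ to all others. Then $\mathbb EF^p=1$, and the lower bound (14) is multiplied by $(2m/d)^{1/p}$. For $k=1$, it becomes at least $\frac1{64}(d/m)^{1-1/p}$. ∎
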